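\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\IR}{\mathrm{IR}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Tracking Error of Nodewise Portfolios in High Dimensions:\\ The Cost of an Asymmetric Precision Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CROWN method of Caner and Fan forms portfolios under tracking error and weight constraints from a factor model and nodewise regression. This paper derives the out-of-sample tracking error of those portfolios. With two or more factors, the skew-symmetric part of the nodewise estimate adds a factor bet that earns no premium. Under a nondegeneracy condition, which holds for almost every economy built from repeated blocks of assets, this bet is the leading estimation error at every level of the Sharpe Ratio. It divides the information ratio by $\sqrt{1+\Delta^2}$ for an explicit $\Delta$, and $\Delta$ diverges whenever assets outnumber observations. We obtain the exact threshold for consistency, which is more demanding than the one for the sample covariance matrix. Changing one matrix in the formula removes the bet. With sample splitting as well, the tracking error budget is kept for a nearly exponential number of assets.
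\end{abstract}

\section{Introduction}

A tracking error (TE) mandate limits the standard deviation of a fund's return relative to its benchmark. Roll (1992) found the best portfolio under such a limit, and Bajeux-Besnainou et al.\ (2011) added a restriction on the total weight of a group of assets. In practice these portfolios are estimated, often from a number of periods $T$ that is below the number of assets $p$.

Caner and Fan (2024) propose the CROWN estimator for this task. It estimates the precision matrix $\Omega$ of the errors in a factor model by nodewise lasso regressions with penalty $\lambda$, and inserts the result $\hat\Omega$ into the Woodbury formula. The matrix $\hat\Omega$ is not symmetric. Following Caner, Medeiros and Vasconcelos (2023), they symmetrize it in one of the four places where it occurs. Since $\hat\Omega$ is consistent, this looks like a matter of convenience.

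Our question is: ``{\it What position does the asymmetry of $\hat\Omega$ put into the portfolio, and does the fund still keep its TE budget?}'' The answer is that the fund acquires an extra exposure to the factors, of order $p\lambda$, which is orthogonal to the factor premia. If $\sigma$ is the best attainable information ratio, CROWN attains the fraction
\[
\frac{1}{\sqrt{1+\Delta^2}}+o_p(1),\qquad \Delta\asymp \frac{p\lambda}{\sigma},
\]
of it, outside degenerate configurations. In the setting of the main theorems of Caner and Fan, its TE exceeds the target by the factor $\sqrt{1+\Delta^2}$. Since $\sigma=O(\sqrt p)$ and $\lambda$ is at least of order $\sqrt{\ln p/T}$, this factor diverges for all $p\ge T$. This happens with Gaussian data, a fixed number of factors and a fixed number of nonzero entries in each row of $\Omega$. It happens even though the weights are consistent in $l_1$ norm.

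Nodewise regression is due to Meinshausen and B\"uhlmann (2006). Callot et al.\ (2021) brought it to portfolio choice, where it remains in use (Caner et al., 2026). Its lack of symmetry is well known. Yuan (2010) and Cai, Liu and Luo (2011) add a symmetrization step to related row-by-row estimators. Fan, Liao and Mincheva (2011) and Lee and Seregina (2024) insert symmetric estimates into the Woodbury formula, so the effect studied here does not arise in their work.

Another literature studies the excess risk of estimated portfolios. Kan and Zhou (2007) and El Karoui (2010) quantify the effect of noise in the sample moments. Noise in the loadings is the subject of Shanken (1992) and, for minimum variance portfolios, of Goldberg, Papanicolaou and Shkolnik (2022). Ding, Li and Zheng (2021) study consistency of the ratio of attained to optimal risk, which is also our criterion. The error found here has a different source, and it is of larger order than the noise in both the mean and the loadings.

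We go beyond the two papers on residual nodewise regression in three ways. First, they give upper bounds, while we give the leading term and a necessary and sufficient condition for consistency. The out-of-sample analysis of Caner, Medeiros and Vasconcelos loses a factor $p$, which Caner and Fan attribute to the method of proof. For a bounded Sharpe Ratio we show that the estimator itself loses this factor. Second, we determine which dependence graphs make nodewise regression asymmetric, with a closed form on forests. No condition for correct model selection is needed for the main results. Third, we give two corrected formulas that keep the budget when $p>T$.

Section 2 sets out the model and Section 3 treats the TE constraint. Section 4 studies the asymmetry, Section 5 adds weight constraints, and Section 6 gives the corrections. All proofs are in the Appendix.

\section{Model}

The $p\times1$ vector of excess returns follows
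\[
y_t=\alpha+Bf_t+u_t,\qquad t=1,\dots,T,
\]
where $f_t$ contains $K$ observed factors with mean $\nu$ and covariance matrix $\Sigma_f$. The errors have mean zero and covariance matrix $\Sigma_u=\Omega^{-1}$. Put
\[
\mu=\alpha+B\nu,\qquad \Sigma_y=B\Sigma_fB'+\Sigma_u,\qquad \Theta=\Sigma_y^{-1}.
\]
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line. An active portfolio is a vector $w$ with $1_p'w=0$. Its out-of-sample TE and information ratio are
\[
\TE(w)=(w'\Sigma_yw)^{1/2},\qquad \IR(w)=\mu'w/\TE(w).
\]

Caner and Fan write the model with $\alpha=0$, and their main theorems assume $|1_p'\Theta\mu|\ge cp$. These cannot hold together. If $\alpha=0$, then $\mu'\Theta\mu\le\nu'\Sigma_f^{-1}\nu$, and the Cauchy--Schwarz inequality gives $|1_p'\Theta\mu|\le C\sqrt p$. We therefore keep $\alpha$ in the model, which covers both cases.

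Let $\hat B$ and $\hat u_t$ be the slopes and residuals from least squares on a constant and the factors. When $\alpha=0$ the constant may be dropped, as in their paper. Let $\hat\mu$ and $\bar f$ be the sample means, $\hat\Sigma_f$ the sample covariance matrix of the factors, and $\hat S=T^{-1}\sum_t\hat u_t\hat u_t'$.

Given a $p\times p$ covariance matrix $S$, nodewise regression computes
\begin{equation}\label{nw}
\phi^{(j)}\in\arg\min\Big\{\phi'S\phi+2\lambda\sum_{k\ne j}|\phi_k|:\ \phi_j=1\Big\}
\end{equation}
and returns the matrix with $j$th row $\phi^{(j)\prime}/(S\phi^{(j)})_j$. Call this matrix $\hat\Omega$ when $S=\hat S$, and $\Omega_\lambda$ when $S=\Sigma_u$. Their skew-symmetric parts are
\[
\hat A=\tfrac12(\hat\Omega-\hat\Omega'),\qquad A_\lambda=\tfrac12(\Omega_\lambda-\Omega_\lambda').
\]
With $\hat\Omega_{sym}=\frac12(\hat\Omega+\hat\Omega')$, CROWN uses
\begin{equation}\label{crown}
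\hat\Theta=\hat\Omega-\hat\Omega\hat B\,[\hat\Sigma_f^{-1}+\hat B'\hat\Omega_{sym}\hat B]^{-1}\hat B'\hat\Omega .
\end{equation}

\subsection{Assumptions}

Throughout, $p$ and $T$ tend to infinity, while $K$, $\nu$ and the positive definite matrix $\Sigma_f$ are fixed.

\begin{assum}
(i). The stacked errors $(u_1',\dots,u_T')'$ equal $L\xi$, where $\|L\|\le C$ and $\xi$ has independent, standardized, uniformly sub-Gaussian entries. (ii). The eigenvalues of $\Sigma_u$ lie in $[c,C]$, and each row of $\Omega$ has at most $\bar s$ nonzero entries, with $\bar s$ fixed. (iii). The factors are strictly stationary and independent of the errors. Both $\bar f-\nu$ and $\hat\Sigma_f-\Sigma_f$ are $O_p(T^{-1/2})$.
\end{assum}

\begin{assum}
With $Z=(1_p,B)$, the eigenvalues of $Z'Z/p$ lie in $[c,C]$. Also $\|\mu\|^2\le Cp$.
\end{assum}

\begin{assum}
$\lambda\to0$ and $\lambda\ge C_0\sqrt{\ln p/T}$, where $C_0$ is a sufficiently large constant determined by Assumption 1.
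\end{assum}

Assumption 1 allows serially dependent errors, such as a stationary Gaussian process with bounded spectral density. Its sparsity condition is the most favorable one for nodewise regression. Assumption 2 says that the factors are pervasive and that $1_p'\Theta1_p\ge cp$, as in Assumptions 5 and 7(ii) of Caner and Fan. Assumption 3 is the usual range for the penalty. It implies $T^{-1/2}=o(\lambda)$, which we use repeatedly.

\section{TE Constraint}

Define
\[
P=\Theta-\frac{\Theta1_p1_p'\Theta}{1_p'\Theta1_p},\qquad
\hat P=\hat\Theta'-\frac{\hat\Theta'1_p1_p'\hat\Theta'}{1_p'\hat\Theta'1_p},\qquad
x=P\mu,\qquad \hat x=\hat P\hat\mu .
\]
For a fixed risk tolerance $\kappa\ne0$, the optimal active portfolio and its CROWN estimate can be written as
\[
w_d^*=x/\Xi,\quad \Xi=1_p'\Theta\mu/\kappa,\qquad\qquad
\hat w_d=\hat x/\hat\Xi,\quad \hat\Xi=1_p'\hat\Theta'\hat\mu/\kappa .
\]
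Statements about them presume that $\Xi$ and $\hat\Xi$ are nonzero. Put
\[
\sigma=\TE(x),\qquad \beta=\Sigma_fB'x .
\]
Then $\sigma=|\IR(w_d^*)|$ is the largest information ratio, and $\sigma\le C\sqrt p$. The vector $\beta$ contains the factor premia implied by the cross section of expected returns. If $\alpha=0$, then $\beta=\nu+O(1/p)$ and $\sigma^2\to\nu'\Sigma_f^{-1}\nu$; see (\ref{exact}) below.

The factor exposure of $x$ is $B'x=\Sigma_f^{-1}\beta$. In the Woodbury formula this bounded vector arises as the difference of two terms of order $p$. In (\ref{crown}) the two terms no longer cancel. With $\hat\beta$ the sample counterpart of $\beta$, defined in Section A.2, we have in every sample
\begin{equation}\label{leak}
\hat B'\hat x=(\hat\Sigma_f^{-1}+N)\hat\beta,\qquad N=\hat B'\hat A\hat B .
\end{equation}
This leads to the quantities
\begin{equation}\label{gdef}
g=B'A_\lambda B\,\beta,\qquad \Delta=\frac{(g'\Sigma_fg)^{1/2}}{\sigma}.
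\end{equation}
Skew symmetry gives $\beta'g=0$, so the exposure $g$ earns no premium. We always have $\|g\|\le Cp\lambda$. The next condition says that this order is attained, and Section 4 shows when it holds.

\begin{assum}
$\|g\|\ge cp\lambda$.
\end{assum}

\begin{thm}\label{t1}
Let Assumptions 1--3 hold.

(i). $\|\hat x-x\|=O_p(\lambda\sqrt p)$ and $B'(\hat x-x)=g+o_p(p\lambda)$.

(ii). Under Assumption 4, $\Delta\asymp p\lambda/\sigma$, $\TE(\hat x-x)/\sigma=\Delta(1+o_p(1))$, and
\begin{equation}\label{irlaw}
\left|\frac{\IR(\hat w_d)}{\IR(w_d^*)}\right|=\frac1{\sqrt{1+\Delta^2}}+o_p(1).
\end{equation}

(iii). Under Assumption 4 and $|1_p'\Theta\mu|\ge cp$,
\begin{equation}\label{telaw}
\frac{\TE(\hat w_d)}{\TE(w_d^*)}=\sqrt{1+\Delta^2}\,(1+o_p(1)),
\end{equation}
although $\|\hat w_d-w_d^*\|_1=O_p(\lambda)$ and $\mu'(\hat w_d-w_d^*)=O_p(\lambda)$.
\end{thm}

\noindent{\bf Remarks}. 1. The ratios (\ref{irlaw}) and (\ref{telaw}) tend to one if and only if $p\lambda=o(\sigma)$. With $\lambda\asymp\sqrt{\ln p/T}$, this means $p^2\ln p=o(T)$ when $\sigma$ is bounded, and $p\ln p=o(T)$ when $\sigma^2\asymp p$. In all cases $\Delta\ge c\sqrt{p\ln p/T}$. Hence (\ref{irlaw}) tends to zero and (\ref{telaw}) diverges whenever $p/T$ is bounded away from zero.

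2. Remark 4 after Theorem 1 of Caner and Fan asserts that the ratio in (\ref{telaw}) tends to one, by the argument used for the total variance. That argument needs a denominator bounded away from zero, whereas $\TE(w_d^*)=\sigma/|\Xi|=O(p^{-1/2})$ under their conditions. Part (iii) shows that the assertion fails once the model has the intercept that those conditions require. It does not contradict their conclusions on weights, total variance and the Sharpe Ratio, where the benchmark's risk hides the error.

3. Recalibrating $\kappa$, as in their Appendix B.3, does not change (\ref{irlaw}). A rescaled portfolio that meets the budget earns only the fraction (\ref{irlaw}) of the optimal active return. Better means do not help either. The proof uses only $\|\hat\mu-\mu\|=O_p(\sqrt{p/T})$, so it applies when the true $\mu$ is plugged in. It also allows a data-dependent $\lambda$ in the range of Assumption 3.

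4. For independent Gaussian returns, the sample covariance matrix estimates all portfolio variances with relative error $O_p(\sqrt{p/T})$. If $\sigma\ge c$, its plug-in portfolio therefore attains the optimal information ratio whenever $p=o(T)$. Under Assumption 4, CROWN does so on a strictly smaller range of dimensions.

5. The vector $N\hat\beta$ can be computed from the data and equals $g+o_p(p\lambda)$. It gives a direct check of the size of the effect in an application.

\medskip
We next take the model exactly as Caner and Fan write it. Let $\beta_1=\Sigma_fB'\Theta1_p$.

\begin{thm}\label{t2}
Let $\alpha=0$, $\nu\ne0$ and $K\ge2$, and let Assumptions 1 and 3 hold.

(i). Suppose that Assumption 2 holds, $p\lambda\to\infty$ and $|\beta_1'g|\ge cp\lambda$. Then
\[
B'\hat w_d=\frac{\kappa g}{\beta_1'g}+o_p(1),\qquad
\TE(\hat w_d)=\frac{|\kappa|(g'\Sigma_fg)^{1/2}}{|\beta_1'g|}+o_p(1),\qquad
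\mu'\hat w_d=o_p(1).
\]

(ii). Suppose instead that the rows of $B$ are independent draws from a fixed nonsingular normal law, independent of the factors and errors. Let $\|A_\lambda\|_F^2\ge cp\lambda^2$ and $p\le CT$. Then $\Delta/(\lambda\sqrt p)$ and its reciprocal are $O_p(1)$, and (\ref{irlaw}) holds.
\end{thm}

\noindent{\bf Remarks}. 1. In part (i) the TE is bounded away from zero, because $\beta_1$ is bounded. The fund ends up with a full-sized active bet whose expected return is zero.

2. Assumption 4 requires some relation between the loadings and the dependence among the errors. Part (ii) requires none. Even then the ratio (\ref{irlaw}) tends to one only if $p\lambda^2\to0$, and it tends to zero when $p\asymp T$.

\section{The Asymmetry of Nodewise Regression}

The graph of $\Omega$ joins $j\ne k$ when $\Omega_{jk}\ne0$. A {\it block economy} consists of $p/q$ copies of a fixed block of $q\ge K+1$ assets, with errors uncorrelated across copies. The block has error precision matrix $\Omega_\circ$, loadings $B_\circ$ and intercepts $\alpha_\circ$.

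\begin{thm}\label{t3}
(i). Suppose that the errors have unit variances and correlations $r_{jk}$, and that the graph of $\Omega$ is a forest. Suppose $\lambda\max_i\Omega_{ii}<|r_{jk}|$ on every edge. Then $A_\lambda$ vanishes off the edges, and on an edge
\[
(A_\lambda)_{jk}=\frac{\lambda\,\sgn(r_{jk})}{2(1-r_{jk}^2)}\,(\psi_j-\psi_k),\qquad
\psi_j=\frac{\Omega_{jj}}{1+\lambda\sum_{l\ne j}|\Omega_{jl}|}.
\]

(ii). Consider block economies in which $\Omega_\circ$ has a given graph. If no vertex has two neighbors, then $A_\lambda=0$. Otherwise, for Lebesgue almost every positive definite $\Omega_\circ$ with that graph, $\|A_\lambda\|_F^2\ge cp\lambda^2$ for all small $\lambda$.

(iii). Fix such an $\Omega_\circ$, and let $K\ge2$ and $\lambda\to0$. For almost every $B_\circ$, every $\alpha_\circ$ and almost every $\nu$, Assumptions 2 and 4 eventually hold. For almost every $\alpha_\circ$ we also have $|1_p'\Theta\mu|\ge cp$ eventually.
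\end{thm}

\noindent{\bf Remarks}. 1. Three linked assets are enough. On a path $1-2-3$ with both edge correlations equal to $1/2$, part (i) gives $(A_\lambda)_{21}=(A_\lambda)_{23}=2\lambda/9+O(\lambda^2)$. If $b_j'$ is row $j$ of $B$, the path contributes
\[
\tfrac29\lambda\,[\,b_2(b_1+b_3)'-(b_1+b_3)b_2'\,]+O(\lambda^2)
\]
to $B'A_\lambda B$. The leading term vanishes only if $b_2$ and $b_1+b_3$ are collinear.

2. The main simulation design of Caner and Fan has $(\Sigma_u)_{jk}=0.25^{|j-k|}$. Its graph is a path, and $\psi_j$ is the same at all interior vertices. So $A_\lambda$ has only four nonzero entries, and that design cannot display the effect. With $K=1$ the effect is absent as well, since $N=0$.

\section{Joint TE and Weight Constraints}

Let $1_R$ be the indicator vector of the restricted assets, and impose $1_R'w=\omega$ with $|\omega|\le C$. The optimal active portfolio and its estimate in Section 4 of Caner and Fan rearrange to
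\[
w_{cp}^*=P(\mu+\eta1_R)/\Xi,\qquad \hat w_{cp}=\hat P(\hat\mu+\hat\eta1_R)/\hat\Xi,
\]
where
\[
\eta=\frac{\Xi\omega-1_R'P\mu}{1_R'P1_R},\qquad
\hat\eta=\frac{\hat\Xi\omega-1_R'\hat P\hat\mu}{1_p'\hat\Theta'1_R}
\left(\frac{1_R'\hat\Theta'1_R}{1_R'\hat\Theta'1_p}-\frac{1_R'\hat\Theta'1_p}{1_p'\hat\Theta'1_p}\right)^{-1}.
\]
Under the inequality $1_R'w\le\omega$, the scalars $\eta$ and $\hat\eta$ are multiplied by the indicators of $1_R'w_d^*>\omega$ and $1_R'\hat w_d>\omega$, respectively. In this section $x=P(\mu+\eta1_R)$ and $\hat x=\hat P(\hat\mu+\hat\eta1_R)$. The quantities $\sigma,\beta,g,\Delta$ are defined from this $x$ as before.

\begin{thm}\label{t4}
Let Assumptions 1--4 hold, with $|1_R'\Theta1_p|\ge cp$ and $1_R'P1_R\ge cp$.

(i). Under the equality constraint,
\[
\frac{|\hat w_{cp}'\Sigma_yw_{cp}^*|}{\TE(\hat w_{cp})\,\TE(w_{cp}^*)}=\frac1{\sqrt{1+\Delta^2}}+o_p(1).
\]

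(ii). If $|1_p'\Theta\mu|\ge cp$, part (i) also holds under the inequality constraint, and in both cases
\[
\TE(\hat w_{cp})/\TE(w_{cp}^*)=\sqrt{1+\Delta^2}\,(1+o_p(1)).
\]
\end{thm}

\noindent{\bf Remarks}. 1. The two conditions on $R$ follow from Assumption 8 of Caner and Fan. No gap between $1_R'w_d^*$ and $\omega$ is needed.

2. A weight constraint changes $\beta$ and $\sigma$, but the bound $\Delta\ge c\lambda\sqrt p$ remains. It therefore gives no protection when $p\ge T$.

\section{Restoring the TE Constraint}

By (\ref{leak}), the same matrix should appear inside and outside the bracket in (\ref{crown}). It need not be symmetric. This gives the {\it matched} estimator
\[
\check\Theta=\hat\Omega-\hat\Omega\hat B\,[\hat\Sigma_f^{-1}+\hat B'\hat\Omega\hat B]^{-1}\hat B'\hat\Omega .
\]
A smaller error remains, because the noise in $\hat B$ enters twice. To remove it we borrow the idea of using loadings from another subsample as instruments (Jegadeesh et al., 2019). Compute $\hat\Omega_1$, $\hat B_1$ and the mean of returns from the first half of the sample, and $\hat B_2$ from the second half. The {\it split} estimator is
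\[
\tilde\Theta=\hat\Omega_1-\hat\Omega_1\hat B_2\,[\hat\Sigma_f^{-1}+\hat B_1'\hat\Omega_1\hat B_2]^{-1}\hat B_1'\hat\Omega_1 .
\]
Define $\check x,\check\Xi$ and $\tilde x,\tilde\Xi$ from these matrices as in Section 3.

\begin{thm}\label{t5}
Let Assumptions 1--3 hold.

(i). $\TE(\check x-x)=O_p(\lambda\sigma+\sqrt{p/T}+p/T)$ and $\check\Xi-\Xi=O_p(p\lambda)$. If the errors are independent over time and Gaussian, and the regression has a constant, then
\[
B'\check x=(1+p/T)\,B'x+o_p(p/T)+O_p(\lambda\sigma+\sqrt{p/T}).
\]

(ii). If the errors are independent over time, then $\TE(\tilde x-x)=O_p(\lambda\sigma+\sqrt{p/T})$ and $\tilde\Xi-\Xi=O_p(p\lambda)$.

(iii). If $\alpha=0$ and $\hat B\bar f$ is used in place of $\hat\mu$, then $\TE(\check x-x)=O_p(T^{-1/2}+\lambda/\sqrt p)$ and $\check\Xi-\Xi=O_p(\lambda)$.
\end{thm}

\noindent{\bf Remarks}. 1. Suppose $|1_p'\Theta\mu|\ge cp$ and $\sigma^2\ge cp$. Then the split portfolio attains the target TE and the optimal information ratio with relative error $O_p(\lambda)$. For $\alpha=0$, part (iii) gives the same conclusion if $|1_p'\Theta\mu|\ge c$. So a bounded Sharpe Ratio does not force $p<T$ when the factors price the assets.

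2. The term $\sqrt{p/T}$ is the cost of the sample mean and is present even when $\Sigma_y$ is known. The second statement in (i) shows that the term $p/T$ cannot be removed without changing the estimator.

3. Under the conditions on $R$ and $1_p'\Theta\mu$ in Theorem \ref{t4}, parts (i) and (ii) extend to weight constraints with $\lambda\sqrt p$ in place of $\lambda\sigma$.

4. The table gives the range in which the TE of the estimation error is $o_p(\sigma)$, for $\lambda\asymp\sqrt{\ln p/T}$. The first row is necessary and sufficient under Assumption 4. The other rows are sufficient.

\begin{center}
\begin{tabular}{lcc}
\hline
 & $\sigma^2\asymp p$ & $\alpha=0$, $\nu\ne0$\\ \hline
CROWN & $p\ln p=o(T)$ & $p^2\ln p=o(T)$\\
Matched & $p=o(T^2)$ & $p=o(T)$\\
Split & $\ln p=o(T)$ & $p=o(T)$\\
Matched, with mean $\hat B\bar f$ & -- & $\ln p=o(T)$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion and Discussion}

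A TE portfolio hedges its factor risk through an exact cancellation in the Woodbury formula. Symmetrizing the nodewise estimate in only one place breaks that cancellation, and the shrinkage bias of $p$ lasso regressions adds up to one unrewarded bet. We have computed the bet, found the dimensions at which it matters, and shown how to remove it.

The results are asymptotic and keep $K$ and $\bar s$ fixed. They do not cover penalties below the range of Assumption 3, which cross-validation may select. We have not measured the effect in market data.

\appendix
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\bigskip
\begin{center}{\bf\Large Appendix}\end{center}

Section A.1 compares $\hat\Omega$ with $\Omega_\lambda$. Section A.2 gives one expansion that covers all three estimators. The remaining sections prove the theorems.

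\section{Nodewise Regression}

The first lemma is deterministic. Its proof uses the exponential weights of Combes and Thomas (1973) and a restricted solution in the manner of Wainwright (2009).

\begin{lemma}\label{l1}
Under Assumption 1(ii) there are sets $\mathcal N_j\ni j$, not depending on $\lambda$, such that $|\mathcal N_j|\le C$, $k\in\mathcal N_j$ if and only if $j\in\mathcal N_k$, and the following hold for $0<\lambda\le1$.

(i). Row $j$ of $\Omega_\lambda-\Omega$ is supported on $\mathcal N_j$ and has norm at most $C\lambda$.

(ii). Put $\delta=\max_{k,l}|(\hat S-\Sigma_u)_{kl}|$ and $\epsilon_j=\max_{k,l\in\mathcal N_j}|(\hat S-\Sigma_u)_{kl}|$. There is a constant $c_1>0$ such that, if $\delta\le c_1\lambda$, row $j$ of $\hat\Omega-\Omega_\lambda$ is supported on $\mathcal N_j$ and has norm at most $C\epsilon_j$.
\end{lemma}

\noindent{\bf Proof}. (i). Fix $j$. Let $\phi$ solve (\ref{nw}) for $S=\Sigma_u$, and put $\phi^0=\Omega e_j/\Omega_{jj}$ and $h=\phi-\phi^0$. Then $h_j=0$. For $k\ne j$ we have $(\Sigma_u\phi^0)_k=0$, so the first order conditions read
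\begin{equation}\label{kkt}
(\Sigma_u\phi)_k=(\Sigma_uh)_k=-\lambda z_k,\qquad |z_k|\le1,\qquad z_k\phi_k=|\phi_k| .
\end{equation}
If $k$ is not a neighbor of $j$, then $h_k=\phi_k$, and hence $h_k(\Sigma_uh)_k\le0$.

Let $d(j,k)$ be the graph distance and $\ell\ge2$ an integer. Let $H$ be diagonal with $H_{kk}=\exp(\theta\min\{d(j,k),\ell\})$. Each entry of $H\Omega H^{-1}-\Omega$ is at most $(e^\theta-1)|\Omega_{kl}|$ in absolute value, so this matrix has norm at most $(e^\theta-1)\bar s\|\Omega\|$. We can thus fix $\theta\in(0,1]$, independently of $\ell$, such that $\|H\Sigma_uH^{-1}-\Sigma_u\|$ is at most half the smallest eigenvalue of $\Sigma_u$. Then
\[
c\|Hh\|^2\le (Hh)'H\Sigma_uH^{-1}(Hh)=\sum_kH_{kk}^2h_k(\Sigma_uh)_k\le e\lambda\sqrt{\bar s}\,\|Hh\| .
\]
It follows that $\|h\|\le\|Hh\|\le C\lambda$ and $\|H\Sigma_uh\|\le C_1\lambda$, with $C_1$ independent of $\ell$. Choose $\ell$ with $C_1e^{-\theta\ell}\le1/2$, and set $\mathcal N_j=\{k:d(j,k)<\ell\}$. By (\ref{kkt}),
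\begin{equation}\label{slack}
|(\Sigma_u\phi)_k|\le\lambda/2\quad\text{and}\quad\phi_k=0\qquad(k\notin\mathcal N_j).
\end{equation}
Also $\|\phi\|\le C$ and $(\Sigma_u\phi)_j=\phi'\Sigma_u\phi+\lambda\sum_{k\ne j}|\phi_k|\ge c$. Row $j$ of $\Omega$ is $\phi^{0\prime}/(\Sigma_u\phi^0)_j$, so (i) follows from $\|h\|\le C\lambda$.

(ii). For small $c_1$, the submatrix of $\hat S$ on $\mathcal N_j$ has smallest eigenvalue at least $c$. Let $\hat\phi$ solve (\ref{nw}) for $S=\hat S$ among vectors supported on $\mathcal N_j$. Monotonicity of the subdifferential gives $(\hat\phi-\phi)'(\hat S\hat\phi-\Sigma_u\phi)\le0$. Therefore
\[
c\|\hat\phi-\phi\|^2\le(\hat\phi-\phi)'(\Sigma_u-\hat S)\phi\le C\epsilon_j\|\hat\phi-\phi\| .
\]
For $k\notin\mathcal N_j$, (\ref{slack}) now gives $|(\hat S\hat\phi)_k|\le\lambda/2+C\delta<\lambda$. So $\hat\phi$ solves the unrestricted problem. All its solutions have the same product with $\hat S$. They therefore vanish off $\mathcal N_j$ and equal $\hat\phi$. Finally $|(\hat S\hat\phi)_j-(\Sigma_u\phi)_j|\le C\epsilon_j$, which proves (ii). {\bf Q.E.D.}

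\begin{lemma}\label{l2}
Let Assumptions 1--3 hold and put $E=\hat B-B$.

(i). $\|\Omega_\lambda-\Omega\|\le C\lambda$ and $\|\hat\Omega-\Omega\|=O_p(\lambda)$. Each of $\|\hat\Omega-\Omega_\lambda\|_F$, $\|E\|$ and $\|\hat\mu-\mu\|$ is $O_p(\sqrt{p/T})$.

(ii). For nonrandom vectors $a,b$ of norm $O(\sqrt p)$,
\[
a'(\hat\Omega-\Omega_\lambda)b=O_p(p/\sqrt T),\qquad
\|E'\hat\Omega a\|+\|E'\hat\Omega'a\|=O_p(\sqrt{p/T}+p/T).
\]
\end{lemma}

\noindent{\bf Proof}. Let $U=(u_1,\dots,u_T)$. Let the columns of $Q$ be an orthonormal basis for the span of the regressors in $\mathbb R^T$, and put $V=UQ$. Then
\[
\hat S=(UU'-VV')/T,\qquad E=VF,
\]
where $F$ depends only on the factors and $F'F\preceq(T\hat\Sigma_f)^{-1}$. So $\|F\|=O_p(T^{-1/2})$. Given the factors, each of the at most $K+1$ columns of $V$ is a centered sub-Gaussian vector with bounded sub-Gaussian norm.

Each entry of $UU'/T$ is a quadratic form in $\xi$ whose matrix has rank at most $T$ and norm at most $C/T$. By the Hanson--Wright inequality (Rudelson and Vershynin, 2013), it deviates from its mean by more than $s$ with probability at most $2\exp(-cT\min\{s^2,s\})$. Hence $\mathbb E\epsilon_j^2\le C/T$, and $\delta\le C\sqrt{\ln p/T}$ with probability tending to one. For large $C_0$, Lemma \ref{l1}(ii) applies on that event and gives
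\begin{equation}\label{entry}
|(\hat\Omega-\Omega_\lambda)_{jk}|\le C\epsilon_j\,1\{k\in\mathcal N_j\}.
\end{equation}

(i). The matrices $\Omega_\lambda-\Omega$ and $\hat\Omega-\Omega_\lambda$ have a bounded number of nonzero entries in each row and column, all of order $\lambda$ at most. This gives the spectral bounds. The other bounds follow from second moments, using (\ref{entry}), $E=VF$ and $\hat\mu-\mu=B(\bar f-\nu)+U1_T/T$.

(ii). By (\ref{entry}), $|a'(\hat\Omega-\Omega_\lambda)b|\le C\sum_j\sum_{k\in\mathcal N_j}\epsilon_j|a_j||b_k|$. The right side has expectation at most $C\|a\|\|b\|/\sqrt T$. If $a$ or $b$ is replaced by a column of $V$, the Cauchy--Schwarz inequality bounds the expectation by $Cp/\sqrt T$ again. Moreover $V'\Omega_\lambda a$ and $V'\Omega_\lambda'a$ are $O_p(\sqrt p)$. Multiplying by $F'$ completes the proof. {\bf Q.E.D.}

\section{Expansion of the Estimated Portfolio}

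Let $v=\mu+\eta1_R$ and $\hat v=\hat\mu+\hat\eta1_R$, with $\eta=O(1)$ and $\hat\eta-\eta=O_p(\lambda)$. Without a weight constraint, $\eta=\hat\eta=0$. For $x=Pv$ we have $\Sigma_yx=v-\zeta1_p$, where $\zeta=1_p'\Theta v/1_p'\Theta1_p$. With $\vartheta=(\zeta,\beta')'$ and $J=\diag(0,\Sigma_f^{-1})$, this gives
\begin{equation}\label{pop}
x=\Omega(v-Z\vartheta),\qquad Z'x=J\vartheta .
\end{equation}
The matrix $G=J+Z'\Omega Z$ has all eigenvalues of order $p$. Thus $\vartheta=G^{-1}Z'\Omega v=O(1)$. Also $\|x\|+\|\beta\|\le C\sigma$, since $\sigma^2=\beta'\Sigma_f^{-1}\beta+x'\Sigma_ux$. If $\alpha=0$ and $\eta=0$, then $v=Z\vartheta_0$ with $\vartheta_0=(0,\nu')'$, and (\ref{pop}) gives
\begin{equation}\label{exact}
\vartheta_0-\vartheta=G^{-1}J\vartheta_0=O(1/p),\qquad x=\Omega Z(\vartheta_0-\vartheta).
\end{equation}

The transpose of each of the three estimators has the form
\[
W-WB_1M^{-1}B_2'W,\qquad M=\hat\Sigma_f^{-1}+B_2'WB_1+N .
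\]
For CROWN, $W=\hat\Omega'$, $B_1=B_2=\hat B$ and $N=\hat B'\hat A\hat B$. The matched estimator is the same with $N=0$. The split estimator has $W=\hat\Omega_1'$, $B_i=\hat B_i$ and $N=0$. In this section $\hat\Theta$ and $\hat x=\hat P\hat v$ refer to any of the three.

Put $Z_i=(1_p,B_i)$, $E_i=B_i-B$, $\hat J=\diag(0,\hat\Sigma_f^{-1}+N)$ and $\hat G=\hat J+Z_2'WZ_1$. Lemma \ref{l2}(i) gives $N=O_p(p\lambda)$ and $\|\hat G-G\|=O_p(p\lambda)$. The matrix $M$ is the lower block of $\hat G$, and $1_p'\hat\Theta'1_p$ is its Schur complement. So all inverses exist with probability tending to one, and $\|\hat G^{-1}\|=O_p(1/p)$. Each of $W$, $B_i/\sqrt p$ and $pM^{-1}$ is within $O_p(\lambda)$ of its bounded population value. Hence
\begin{equation}\label{op}
\|\hat\Theta-\Theta\|=O_p(\lambda),\qquad \hat\Xi-\Xi=O_p(p\lambda).
\end{equation}

Let $\hat\zeta=1_p'\hat\Theta'\hat v/1_p'\hat\Theta'1_p$, $\hat\beta=M^{-1}B_2'W(\hat v-\hat\zeta1_p)$ and $\hat\vartheta=(\hat\zeta,\hat\beta')'$. Then $1_p'\hat x=0$ and $B_2'\hat x=M\hat\beta-B_2'WB_1\hat\beta$. Therefore
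\begin{equation}\label{sam}
\hat x=W(\hat v-Z_1\hat\vartheta),\qquad Z_2'\hat x=\hat J\hat\vartheta,
\end{equation}
which contains (\ref{leak}).

\begin{lemma}\label{l3}
Let Assumptions 1--3 hold, and put $\rho=\lambda\sigma+\sqrt{p/T}+\sqrt p\,|\hat\eta-\eta|+\|N\|/\sqrt p$. Then $\rho=O_p(\lambda\sqrt p)$, and the following hold.

(i). $\|\hat x-x\|+\sqrt p\,\|\hat\vartheta-\vartheta\|=O_p(\rho)$.

(ii). $B'(\hat x-x)=N\beta-E_2'\hat x+O_p(\lambda\|N\|+\rho)$.

(iii). For CROWN and the matched estimator, $E'\hat x=O_p(\sqrt{p/T}+p/T)$. For CROWN, $N=B'\hat AB+O_p(\sqrt{p/T}+p/T)$.
\end{lemma}

\noindent{\bf Proof}. The bound on $\rho$ follows from $\sigma\le C\sqrt p$ and $N=O_p(p\lambda)$.

(i). By (\ref{pop}), the vector $r=W(\hat v-Z_1\vartheta)-x$ equals $(W-\Omega)\Sigma_ux+W(\hat v-v-E_1\beta)$. Thus
\begin{equation}\label{r}
\|r\|=O_p(\lambda\sigma+\sqrt{p/T}+\sqrt p\,|\hat\eta-\eta|).
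\end{equation}
From (\ref{pop}) and (\ref{sam}),
\begin{equation}\label{lin}
\hat x-x=r-WZ_1(\hat\vartheta-\vartheta),\qquad
\hat G(\hat\vartheta-\vartheta)=Z_2'r+(Z_2-Z)'x-(\hat J-J)\vartheta .
\end{equation}
The last right side is $O_p(\sqrt p\|r\|+\sigma\sqrt{p/T}+T^{-1/2}+\|N\|)=O_p(\sqrt p\,\rho)$. Now use $\|\hat G^{-1}\|=O_p(1/p)$.

(ii). By (\ref{sam}),
\begin{equation}\label{expo}
B'(\hat x-x)=N\hat\beta-E_2'\hat x+(\hat\Sigma_f^{-1}\hat\beta-\Sigma_f^{-1}\beta).
\end{equation}
Part (i) gives $\hat\beta-\beta=O_p(\rho/\sqrt p)=O_p(\lambda)$, and the claim follows.

(iii). We have
\begin{equation}\label{dec}
\hat x=W(\mu+\hat\eta1_R-Z\hat\vartheta)+W(\hat\mu-\mu-E\hat\beta).
\end{equation}
The first bracket is a combination, with $O_p(1)$ coefficients, of $K+3$ nonrandom vectors of norm $O(\sqrt p)$. Apply Lemma \ref{l2}(ii) to each of them. The second bracket has norm $O_p(\sqrt{p/T})$, as does $E$. This bounds $E'\hat x$. The same two estimates bound $N-B'\hat AB=E'\hat AB+B'\hat AE+E'\hat AE$. {\bf Q.E.D.}

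\begin{lemma}\label{l4}
Let $e=\hat x-x$. If $\|e\|+\|B'e-g\|=o_p(\|g\|)$, then $\TE(e)/\sigma=\Delta(1+o_p(1))$ and
\[
\frac{\TE(\hat x)}{\sigma}=\sqrt{1+\Delta^2}\,(1+o_p(1)),\qquad
\frac{x'\Sigma_y\hat x}{\sigma\,\TE(\hat x)}=\frac1{\sqrt{1+\Delta^2}}+o_p(1).
\]
\end{lemma}

\noindent{\bf Proof}. First, $e'\Sigma_ye=(B'e)'\Sigma_f(B'e)+e'\Sigma_ue=\sigma^2\Delta^2(1+o_p(1))$. Next, $\beta'g=0$ and $\|x\|+\|\beta\|\le C\sigma$ give
\[
x'\Sigma_ye=\beta'(B'e-g)+x'\Sigma_ue=o_p(\sigma^2\Delta).
\]
Expand $\hat x=x+e$ and use $\Delta\le\sqrt{1+\Delta^2}$. {\bf Q.E.D.}

\section{Proofs for the TE Constraint}

\noindent{\bf Proof of Theorem \ref{t1}}. (i). Lemmas \ref{l2}(ii) and \ref{l3}(iii) give $N=B'A_\lambda B+O_p(p/\sqrt T)$ and $E'\hat x=O_p(p/\sqrt T)$. By Lemma \ref{l3}, $\|\hat x-x\|=O_p(\lambda\sqrt p)$ and
\[
B'(\hat x-x)=g+O_p(p/\sqrt T+p\lambda^2+\lambda\sqrt p)=g+o_p(p\lambda).
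\]

(ii). Lemma \ref{l2}(i) gives $\|g\|\le Cp\lambda$, so $\Delta\asymp p\lambda/\sigma$ under Assumption 4. By (i), Lemma \ref{l4} applies. Since $1_p'\hat x=0$, we have $\mu'\hat x=x'\Sigma_y\hat x$, and likewise $\mu'x=\sigma^2$. The last ratio in Lemma \ref{l4} is therefore $\IR(\hat x)/\IR(x)$. Rescaling does not change its absolute value.

(iii). Here (\ref{op}) gives $\hat\Xi/\Xi=1+O_p(\lambda)$, so (\ref{telaw}) follows from Lemma \ref{l4}. Also $\|\hat w_d-w_d^*\|=O_p(\lambda/\sqrt p)$, and the Cauchy--Schwarz inequality gives the other two bounds. {\bf Q.E.D.}

\medskip
Only the second bound in Lemma \ref{l2}(ii) uses that $\lambda$ is nonrandom. In the proof just given it can be replaced by $\|E\|\|\hat\Omega\|\|a\|=O_p(p/\sqrt T)$. This justifies the last sentence of Remark 3 after Theorem \ref{t1}.

\medskip
\noindent{\bf Proof of Theorem \ref{t2}}. (i). By (\ref{exact}), $\sigma=O(1)$, $\zeta=O(1/p)=o(\lambda)$ and $\beta-\nu=O(1/p)$. So (\ref{r}) gives $Z_2'r=o_p(p\lambda)$, and (\ref{lin}) gives
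\[
\hat\vartheta-\vartheta=-G^{-1}(0,g')'+o_p(\lambda).
\]
By the Woodbury formula, $\beta_1=(\Sigma_f^{-1}+B'\Omega B)^{-1}B'\Omega1_p=O(1)$. The first row of $G^{-1}$ is $(1,-\beta_1')/1_p'\Theta1_p$. Hence
\[
\kappa\hat\Xi=\hat\zeta\,1_p'\hat\Theta'1_p=\beta_1'g+o_p(p\lambda).
\]
Theorem \ref{t1}(i) and $p\lambda\to\infty$ give $B'\hat x=g+o_p(p\lambda)$ and $\|\hat x\|=o_p(p\lambda)$. Dividing by $\hat\Xi$ proves the first two claims. The third follows from $\mu'\hat w_d=\nu'B'\hat w_d$ and $\nu'g=(\nu-\beta)'g=O(\lambda)$.

(ii). By the law of large numbers, Assumption 2 holds with probability tending to one. The preceding bounds depend on $B$ only through the constants in that assumption, so they apply conditionally on $B$.

Let $Y$ be a skew-symmetric matrix, independent of $B$, with a bounded number of nonzero entries in each row. Write $B=1_p\mu_b'+\tilde B$, where $\tilde B$ has centered rows. Then $1_p'Y1_p=0$ and $\|Y1_p\|\le C\|Y\|_F$. Since $Y$ has zero diagonal, the conditional second moments of $\tilde B'Y1_p$ and $\tilde B'Y\tilde B$ are at most $C\|Y\|_F^2$. Thus $B'YB=O_p(\|Y\|_F)$.

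The residuals do not depend on $B$. We may therefore take $Y=A_\lambda$ and, on the event where (\ref{entry}) holds, $Y=\hat A-A_\lambda$. With Lemmas \ref{l2}(i) and \ref{l3}(iii) and $p\le CT$, this gives
\[
B'A_\lambda B=O_p(\lambda\sqrt p),\qquad N=B'A_\lambda B+O_p(\sqrt{p/T}).
\]
Since $\sigma^2\to\nu'\Sigma_f^{-1}\nu>0$ in probability, $\rho=O_p(\lambda+\sqrt{p/T})$. Lemma \ref{l3} then yields
\[
\|\hat x-x\|+\|B'(\hat x-x)-g\|=o_p(\lambda\sqrt p).
\]

It remains to bound $g=B'A_\lambda B\nu+o_p(\lambda\sqrt p)$ from below. Let $\Sigma_b$ be the covariance matrix of a row of $B$. As $K\ge2$, there is a unit vector $a$ with $a'\Sigma_b\nu=0$. The Gaussian vectors $Ba$ and $B\nu$ are independent. Given $B\nu$, the variable $a'B'A_\lambda B\nu$ is normal with standard deviation at least $c\|A_\lambda B\nu\|$. Now $\mathbb E\|A_\lambda B\nu\|^2\ge c\|A_\lambda\|_F^2\ge cp\lambda^2$. By the Gaussian Poincar\'e inequality, the variance of $\|A_\lambda B\nu\|$ is at most $C\|A_\lambda\|^2\le C\lambda^2$. So for every $\varepsilon>0$,
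\[
\Pr(\|g\|\le\varepsilon\lambda\sqrt p)\le C\varepsilon+o(1).
\]
This proves the claim on $\Delta$, and Lemma \ref{l4} gives (\ref{irlaw}). {\bf Q.E.D.}

\section{Proofs for the Asymmetry}

Let $I$ be the support of the solution $\phi$ of (\ref{nw}) for $S=\Sigma_u$ and node $j$. Let $z\in\mathbb R^I$ hold its signs, except that $z_j=0$, and write $\Sigma_I$ for the submatrix of $\Sigma_u$ on $I$. Since $(\Omega_\lambda)_{jj}=1/(\Sigma_u\phi)_j$, (\ref{kkt}) shows that row $j$ of $\Omega_\lambda$, restricted to $I$, is the transpose of
\begin{equation}\label{row}
\Sigma_I^{-1}\big(e_j-\lambda(\Omega_\lambda)_{jj}\,z\big).
\end{equation}
If $I$ contains the neighbors of $j$, then $\Sigma_I^{-1}e_j$ is the restriction of $\Omega e_j$ to $I$.

\medskip
\noindent{\bf Proof of Theorem \ref{t3}}. (i). The claim involves only $\Sigma_u$, so we may take the errors to be Gaussian. Let $I$ consist of $j$ and its neighbors. The errors at these neighbors are independent given the error at $j$. So the block of $\Sigma_I^{-1}$ on the neighbors is diagonal with entries $1/(1-r_{jk}^2)$, and $\Omega_{jk}=-r_{jk}/(1-r_{jk}^2)$.

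Take $z_k=-\sgn(r_{jk})$ on the neighbors, and let $a=\Sigma_I^{-1}(e_j-\lambda\psi_jz)$, extended by zero. Then
\[
a_j=\Omega_{jj}-\lambda\psi_j\sum_{l\ne j}|\Omega_{jl}|=\psi_j,\qquad
a_k=\frac{-r_{jk}+\lambda\psi_j\sgn(r_{jk})}{1-r_{jk}^2}.
\]
The bound on $\lambda$ gives $\sgn(a_k)=z_k$. Hence $\phi=a/\psi_j$ satisfies the first order conditions on $I$. A vertex $l\notin I$ in the same tree is separated from the rest of $I$ by a single neighbor $k$ of $j$. Therefore $|(\Sigma_u\phi)_l|=|r_{lk}(\Sigma_u\phi)_k|\le\lambda$. In other trees $(\Sigma_u\phi)_l=0$. So $\phi$ solves (\ref{nw}), and $a'$ is row $j$ of $\Omega_\lambda$. Subtracting the entries $(j,k)$ and $(k,j)$ gives the formula.

(ii). The solution of (\ref{nw}) vanishes outside the connected component of $j$, so it suffices to study one block. In this part we write $\Sigma=\Omega_\circ^{-1}$. On a component $\{j,k\}$,
\[
(\Omega_\lambda)_{jk}=-\frac{s}{\Sigma_{jj}\Sigma_{kk}-\Sigma_{jk}s},\qquad s=\sgn(\Sigma_{jk})(|\Sigma_{jk}|-\lambda)_+,
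\]
which is symmetric in $j$ and $k$.

Now let $k$ have distinct neighbors $j$ and $m$. Each sign pattern in (\ref{kkt}) holds on an interval of values of $\lambda$, and there are finitely many patterns. So for each node $i$ the support $I_i$ and the signs $z^{(i)}$ are constant for small $\lambda>0$. By Lemma \ref{l1}(i), $I_i$ contains the neighbors of $i$, and $z^{(j)}_k=z^{(k)}_j$, the sign of $(\Omega_\circ)_{jk}$. By (\ref{row}), the block of $\Omega_\lambda$ is $\Omega_\circ+\lambda D+O(\lambda^2)$, where
\[
D_{il}=-(\Omega_\circ)_{ii}\,(\Sigma_{I_i}^{-1}z^{(i)})_l\qquad(l\in I_i).
\]

Hold the supports and signs fixed. Then $D_{jk}-D_{kj}$ is a rational function of the free entries of $\Omega_\circ$, defined wherever $\Omega_\circ$ is positive definite. Evaluate it at the matrix with unit diagonal, entries $1/2$ in positions $(k,m)$ and $(m,k)$, and zeros elsewhere. There
\[
D_{kj}=-z^{(j)}_k,\qquad
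D_{jk}=\begin{cases}-z^{(j)}_k-\frac12z^{(j)}_m,&m\in I_j,\\[2pt] -\frac34z^{(j)}_k,&m\notin I_j.\end{cases}
\]
In both cases $D_{jk}\ne D_{kj}$. The rational function is thus not identically zero, and its zero set is null. A finite union over supports and signs shows that $D\ne D'$ for almost every $\Omega_\circ$. Summing over the blocks proves (ii).

(iii). Put $\Gamma=B_\circ'(D-D')B_\circ/(2q)$, so that $B'A_\lambda B/(p\lambda)\to\Gamma$. Its $(1,2)$ entry is a nonzero polynomial in $B_\circ$. Hence for almost every $B_\circ$ we have $\Gamma\ne0$, and $(1_q,B_\circ)$ has full column rank. The rank condition gives Assumption 2.

The formula $\vartheta=G^{-1}Z'\Omega\mu$ shows that $\beta\to\nu+\beta_\circ$, where $\beta_\circ$ does not depend on $\nu$. So $g/(p\lambda)\to\Gamma(\nu+\beta_\circ)$, which is nonzero for almost every $\nu$. Finally,
\[
1_p'\Theta\mu/p\to q^{-1}1_q'[\Omega_\circ-\Omega_\circ B_\circ(B_\circ'\Omega_\circ B_\circ)^{-1}B_\circ'\Omega_\circ]\,\alpha_\circ .
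\]
This linear form in $\alpha_\circ$ is positive at $\alpha_\circ=1_q$, so it vanishes only on a null set. {\bf Q.E.D.}

\section{Proofs for Weight Constraints and the Corrections}

\noindent{\bf Proof of Theorem \ref{t4}}. By (\ref{op}), every bilinear form in the definition of $\hat\eta$ is within $O_p(p\lambda)$ of its population value, which is $O(p)$. The population denominators $1_p'\Theta1_p$, $|1_R'\Theta1_p|$ and $1_R'P1_R$ are at least $cp$. So $\eta=O(1)$ and $\hat\eta-\eta=O_p(\lambda)$ under the equality constraint.

Under the inequality constraint, $\eta=-\Xi(1_R'w_d^*-\omega)_+/1_R'P1_R$, and $\hat\eta$ has the corresponding form. If $|1_p'\Theta\mu|\ge cp$, then $1_R'(\hat w_d-w_d^*)=O_p(\lambda)$ by (\ref{op}). The positive part is Lipschitz, so the same two bounds hold.

Section A.2 therefore applies, and the proof of Theorem \ref{t1}(i) is unchanged. Lemma \ref{l4} gives both conclusions, using $\hat\Xi/\Xi\to1$ in probability for the ratio of TEs. {\bf Q.E.D.}

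\medskip
\noindent{\bf Proof of Theorem \ref{t5}}. We use $\TE(e)\le C(\|e\|+\|B'e\|)$ and Lemma \ref{l3} with $N=0$, so that $\rho=\lambda\sigma+\sqrt{p/T}$. With a weight constraint, the preceding proof gives $\rho=O_p(\lambda\sqrt p)$ instead. The bounds on $\check\Xi$ and $\tilde\Xi$ in (i) and (ii) are (\ref{op}).

(i). The first bound follows directly from Lemma \ref{l3}. In the Gaussian case, $E$, $\bar u=U1_T/T$ and $W$ are independent given the factors, and $\operatorname{vec}(E)$ is centered normal with covariance matrix $(T\hat\Sigma_f)^{-1}\otimes\Sigma_u$. Hence $E'Wa=O_p(\|a\|/\sqrt T)$ when $a$ is nonrandom or $a=\bar u$. Also
\[
E'WE=T^{-1}\operatorname{tr}(W\Sigma_u)\hat\Sigma_f^{-1}+O_p(\sqrt p/T)=(p/T)(\Sigma_f^{-1}+o_p(1)).
\]
Insert $\hat\mu-\mu=B(\bar f-\nu)+\bar u$ in (\ref{dec}) to get
\[
-E'\check x=(p/T)\Sigma_f^{-1}\beta+o_p(p/T)+O_p(\sqrt{p/T}).
\]
Since $\Sigma_f^{-1}\beta=B'x$, Lemma \ref{l3}(ii) gives the claim.

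(ii). By (\ref{sam}), $\tilde x$ lies in a subspace of dimension at most $K+3$ that is determined by the factors and the first-half errors. Given these, the columns of $E_2$ are centered, with covariance matrices of norm $O_p(1/T)$. Projecting them on that subspace gives
\[
\|E_2'\tilde x\|=O_p(T^{-1/2})\|\tilde x\|=O_p\big(T^{-1/2}(\sigma+\rho)\big)=O_p(\rho).
\]
Now apply parts (i) and (ii) of Lemma \ref{l3}.

(iii). Here the estimated mean is $Z_1\bar\vartheta$ with $\bar\vartheta=(0,\bar f')'$. As in (\ref{exact}), (\ref{sam}) gives
\[
\bar\vartheta-\hat\vartheta=\hat G^{-1}\hat J\bar\vartheta=\vartheta_0-\vartheta+O_p(\lambda/p),\qquad \check x=WZ_1(\bar\vartheta-\hat\vartheta).
\]
It follows that $\|\check x-x\|=O_p(\lambda/\sqrt p)$, $\|\check x\|=O_p(p^{-1/2})$ and $\hat\beta-\beta=O_p(T^{-1/2}+\lambda/p)$. Since $\|E'\check x\|\le\|E\|\|\check x\|=O_p(T^{-1/2})$, (\ref{expo}) gives the bound on the TE. Finally $p\zeta=O(1)$ and $p(\hat\zeta-\zeta)=O_p(\lambda)$. Thus $\kappa\check\Xi=\hat\zeta\,1_p'\check\Theta'1_p=\kappa\Xi+O_p(\lambda)$. {\bf Q.E.D.}

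\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bajeux-Besnainou, I., R. Belhaj, D. Maillard and R. Portait (2011). Portfolio optimization under tracking error and weights constraints. {\it Journal of Financial Research} 34.
\item Cai, T., W. Liu and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. {\it Journal of the American Statistical Association} 106.
\item Callot, L., M. Caner, A. \"O. \"Onder and E. Ula\c{s}an (2021). A nodewise regression approach to estimating large portfolios. {\it Journal of Business and Economic Statistics} 39.
\item Caner, M., A. Capponi, N. Sun and J. Y. Tan (2026). Designing agentic AI-based screening for portfolio investment. arXiv:2603.23300.
\item Caner, M. and Q. Fan (2024). Portfolio analysis in high dimensions with TE and weight constraints. arXiv preprint.
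\item Caner, M., M. Medeiros and G. Vasconcelos (2023). Sharpe ratio analysis in high dimensions: residual-based nodewise regression in factor models. {\it Journal of Econometrics} 235.
\item Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. {\it Communications in Mathematical Physics} 34.
\item Ding, Y., Y. Li and X. Zheng (2021). High dimensional minimum variance portfolio estimation under statistical factor models. {\it Journal of Econometrics} 222.
\item El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. {\it Annals of Statistics} 38.
\item Fan, J., Y. Liao and M. Mincheva (2011). High-dimensional covariance matrix estimation in approximate factor models. {\it Annals of Statistics} 39.
\item Goldberg, L., A. Papanicolaou and A. Shkolnik (2022). The dispersion bias. {\it SIAM Journal on Financial Mathematics} 13.
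\item Jegadeesh, N., J. Noh, K. Pukthuanthong, R. Roll and J. Wang (2019). Empirical tests of asset pricing models with individual assets: resolving the errors-in-variables bias in risk premium estimation. {\it Journal of Financial Economics} 133.
\item Kan, R. and G. Zhou (2007). Optimal portfolio choice with parameter uncertainty. {\it Journal of Financial and Quantitative Analysis} 42.
\item Lee, T.-H. and E. Seregina (2024). Optimal portfolio using factor graphical lasso. {\it Journal of Financial Econometrics} 22.
\item Meinshausen, N. and P. B\"uhlmann (2006). High-dimensional graphs and variable selection with the lasso. {\it Annals of Statistics} 34.
\item Roll, R. (1992). A mean/variance analysis of tracking error. {\it Journal of Portfolio Management} 18.
\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electronic Communications in Probability} 18.
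\item Shanken, J. (1992). On the estimation of beta-pricing models. {\it Review of Financial Studies} 5.
\item Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). {\it IEEE Transactions on Information Theory} 55.
\item Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. {\it Journal of Machine Learning Research} 11.
\end{list}

\end{document}
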